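# A Short Proof of the Convergence of Data-Driven Moment Matching for Parametric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem for data-driven parametric moment matching of Zhang, Mao, Shakib, and Scarciotti. The theorem concerns an asymptotically stable linear parametric system, an excitable signal generator with simple imaginary eigenvalues, and basis functions that are independent on the sampled parameters. It states that a moving-window least-squares estimate converges to the model-based weights along some sequence of sample times. The proof repeats one window at the return times of the generator, so that the least-squares cost itself converges, and identifies the limit by Pythagoras' theorem. The same argument gives the nonlinear theorem, for locally exponentially stable systems, neutrally stable generators, small initial conditions, and a continuous regressor of full rank. A self-contained proof of the companion result on stability and dissipativity is also included.

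## I. Introduction

Model reduction by moment matching replaces a large dynamical system with a small one that has the same steady-state response to a chosen class of inputs [2]. Since this response can be measured, moments can be estimated from input-output samples without a model. Scarciotti and Astolfi [3] did so by least squares over a moving window. Zhang, Mao, Shakib, and Scarciotti [1] extended the method to parametric systems by expanding the moment in basis functions. The main data-driven result of that work is the convergence of the estimated weights [1, Theorem 8], which has a nonlinear counterpart in [1, Theorem 11].

The proof of the linear theorem in [1] is algebraic. It solves a regression for the moments at the sampled parameters and inserts the solution into a second regression. It then recovers the estimator through the vectorisation, transposition, mixed-product, inversion, and rank rules of the Kronecker product. The rank of the snapshot matrix is imported from [4], and the nonlinear theorem is proved separately. A related non-parametric argument appears in [5, Lemma 4]. These proofs end by multiplying a decaying transient by the pseudoinverse of a time-varying matrix. That step needs control of the pseudoinverse, which boundedness and full rank of the matrix do not provide (see Section III-C).

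We choose the sample times so that the data in the window converge. Only one fixed least-squares problem then has to be understood. The closest precedent known to us is the work of Padoan, Scarciotti, and Astolfi [4], in which almost periodicity turns a rank condition into persistence of excitation. Here recurrence is applied to the whole least-squares cost.

**Contributions.** (1) We prove [1, Theorem 8] from an elementary continuity lemma. The proof needs no Kronecker calculus, no imported rank lemma, and no formula or bound for the estimation error. (2) We obtain [1, Theorem 11] from the same lemma. The additional ingredient is the classical centre manifold result on which the definition of the nonlinear moment rests. (3) We give a brief proof of the stability- and dissipativity-preservation result [1, Theorem 3], including the rank property that is quoted there. The mechanism behind this last result is known, and it is credited in Section V. Each theorem is proved under the hypotheses of [1] or weaker ones.

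**Organisation.** Section II contains the lemma. Sections III and IV apply it to linear and nonlinear systems, respectively. Section V, which is independent of the lemma, treats stability and dissipativity. Section VI concludes.

**Notation.** The spectrum of a matrix $A$ is $\sigma(A)$, and $\operatorname{vec}(A)$ stacks its columns. We write $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm, and $\succ0$ for symmetric positive definiteness. A *sampling sequence* is a sequence $0\le t_0<t_1<\cdots$ with $t_i\to\infty$. Its windows of length $h$ are $T_i^h=\{t_{i-h+1},\dots,t_i\}$, for $i\ge h-1$.

## II. Least-Squares Estimation Along Recurrent Signals

In this section we show that a fit to steady-state data on one window can be recovered from late measurements.

**Definition 1.** A signal $\omega:[0,\infty)\to\mathcal N\subseteq\mathbb R^\nu$ is *recurrent* if there are positive *return times* $r_m\to\infty$ such that $\omega(r_m+\tau)\to\omega(\tau)$ for every $\tau\ge0$.

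**Lemma 1.** Let $\omega$ be recurrent, let $\mathbf k:\mathcal N\to\mathbb R^K$ and $\mathbf H:\mathcal N\to\mathbb R^{K\times d}$ be continuous, and let $\mathbf y(t)-\mathbf k(\omega(t))\to0$ as $t\to\infty$. Suppose that, for some times $0\le\tau_0<\dots<\tau_{h-1}$, the cost

$$
J(\theta)=\sum_{j=0}^{h-1}\|\mathbf k(\omega(\tau_j))-\mathbf H(\omega(\tau_j))\theta\|^2
$$

has a unique minimiser $\theta^*$. Then there is a sampling sequence for which every cost

$$
J_i(\theta)=\sum_{t\in T_i^h}\|\mathbf y(t)-\mathbf H(\omega(t))\theta\|^2
$$

has a unique minimiser $\theta_i$, and $\theta_i\to\theta^*$.

*Proof.* Pass to a subsequence of return times with $r_{m+1}>r_m+\tau_{h-1}$, and set

$$
t_{mh+j}=r_m+\tau_j,\qquad m\ge0,\quad 0\le j<h. \tag{1}
$$

As $m\to\infty$,

$$
\mathbf H(\omega(t_{mh+j}))\to\mathbf H(\omega(\tau_j)),\qquad \mathbf y(t_{mh+j})\to\mathbf k(\omega(\tau_j)).
$$

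Among any $h$ consecutive indices, each remainder $j$ occurs exactly once. Hence the coefficients of the quadratic polynomial $J_i$ converge to those of $J$. The Hessian of $J$ is positive definite, because its minimiser is unique. So the Hessian of $J_i$ is positive definite for large $i$, and $\theta_i=-(\nabla^2J_i)^{-1}\nabla J_i(0)\to\theta^*$. Discarding finitely many initial samples gives the claim. ∎

## III. Data-Driven Moment Matching for Linear Parametric Systems

Section III-A recalls the estimator of [1], and Section III-B proves its convergence. Section III-C shows why the sample times matter.

### A. The Parametric Moment and Its Estimate

Consider the single-input single-output system

$$
\dot x=A(p)x+B(p)u,\qquad y=C(p)x, \tag{2}
$$

with state $x(t,p)\in\mathbb R^n$ and parameter $p\in\mathcal P$, driven by the signal generator

$$
\dot\omega=S\omega,\qquad u=L\omega,\qquad \omega(t)\in\mathbb R^\nu .
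$$

When $A(p)$ and $S$ have disjoint spectra, the Sylvester equation

$$
A(p)\Pi(p)+B(p)L=\Pi(p)S \tag{3}
$$

has a unique solution. The mapping $p\mapsto C(p)\Pi(p)$ is the *parametric moment*.

Fix parameters $p_1,\dots,p_K\in\mathcal P$ and basis functions $\varphi_1,\dots,\varphi_N:\mathcal P\to\mathbb R$. Let $\Upsilon_K\in\mathbb R^{K\times N}$ have $(k,j)$ entry $\varphi_j(p_k)$, and let $R_K\in\mathbb R^{K\times\nu}$ have $k$-th row $C(p_k)\Pi(p_k)$.

**Assumption 1.** Each $A(p)$ is Hurwitz, and the eigenvalues of $S$ are simple and lie on the imaginary axis. Moreover, $(S,\omega(0))$ is excitable, *i.e.*, the vectors $S^j\omega(0)$, $j\ge0$, span $\mathbb R^\nu$.

**Assumption 2.** The matrix $\Upsilon_K$ has full column rank.

Assumption 1 is [1, Assumption 6]. Assumption 2 is the unisolvency condition [1, Assumption 5], required only at the chosen parameters.

The model-based weight matrix is

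$$
\widetilde\Gamma_N=(\Upsilon_K^\top\Upsilon_K)^{-1}\Upsilon_K^\top R_K. \tag{4}
$$

To estimate it from data, let $U_i\in\mathbb R^{h\times\nu}$ have rows $\omega(t)^\top$, $t\in T_i^h$, and put $U_{i,K}=\Upsilon_K\otimes U_i$. Let $O_{i,K}\in\mathbb R^{hK}$ list the samples $y(t,p_k)$, $t\in T_i^h$, in one block for each $k$. The estimator of [1] is

$$
\operatorname{vec}(\widetilde\Gamma_{i,N}^\top)=(U_{i,K}^\top U_{i,K})^{-1}U_{i,K}^\top O_{i,K}. \tag{5}
$$

Write $\mathbf y(t)=[\,y(t,p_1)\ \cdots\ y(t,p_K)\,]^\top$. Row $(k,t)$ of $U_{i,K}$ is $[\,\varphi_1(p_k)\omega(t)^\top\ \cdots\ \varphi_N(p_k)\omega(t)^\top]$. Its product with $\operatorname{vec}(\Gamma^\top)$ is the $k$-th entry of $\Upsilon_K\Gamma\omega(t)$. Thus (5) is the ordinary least-squares formula for

$$
\min_{\Gamma\in\mathbb R^{N\times\nu}}\ \sum_{t\in T_i^h}\|\mathbf y(t)-\Upsilon_K\Gamma\omega(t)\|^2, \tag{6}
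$$

and it is well defined exactly when this problem has a unique solution.

### B. Convergence of the Estimate

We now prove the main theorem.

**Theorem 2** ([1, Theorem 8]). Let Assumptions 1 and 2 hold and let $h\ge\nu$. For any initial states $x(0,p_k)$, there is a sampling sequence along which (5) is well defined and $\widetilde\Gamma_{i,N}\to\widetilde\Gamma_N$.

*Proof.* We apply Lemma 1 to (6), with $\theta=\operatorname{vec}(\Gamma^\top)$, $\mathbf H(\omega)\theta=\Upsilon_K\Gamma\omega$, and $\mathbf k(\omega)=R_K\omega$. There are three hypotheses to check.

*The transient vanishes.* By (3), $z=x-\Pi(p)\omega$ satisfies $\dot z=A(p)z$. Hence $\mathbf y(t)-R_K\omega(t)\to0$.

*The signal $\omega$ is recurrent.* By Assumption 1, $e^{St}$ is bounded on $\mathbb R$. So $\omega(a_m)$ converges for some strictly increasing sequence of integers $a_m$. With $r_m=a_{2m}-a_m\ge m$,

$$
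\omega(r_m+\tau)-\omega(\tau)=e^{S(\tau-a_m)}\bigl(\omega(a_{2m})-\omega(a_m)\bigr)\to0 .
$$

*The unique minimiser of $J$ is $\widetilde\Gamma_N$.* The span of $\{\omega(t):t\ge0\}$ contains the derivatives $S^j\omega(0)$, so it equals $\mathbb R^\nu$. Since $h\ge\nu$, we can choose $h$ distinct times $\tau_j$ such that the vectors $\omega(\tau_j)$ span $\mathbb R^\nu$. By (4), $\Upsilon_K^\top(R_K-\Upsilon_K\widetilde\Gamma_N)=0$. Pythagoras' theorem, applied to each term of $J$, gives

$$
J(\Gamma)=J(\widetilde\Gamma_N)+\sum_{j=0}^{h-1}\|\Upsilon_K(\Gamma-\widetilde\Gamma_N)\omega(\tau_j)\|^2. \tag{7}
$$

As $\Upsilon_K$ is injective and the $\omega(\tau_j)$ span, the sum vanishes only for $\Gamma=\widetilde\Gamma_N$. ∎

**Remark 1.** Although Theorem 2 does not require it, identity (7) also covers equidistant samples. Under the same assumptions, let $t_i=i\delta$ with $\delta>0$, and suppose that $U_{h-1}$ has rank $\nu$. Since $U_i^\top=e^{St_{i-h+1}}U_{h-1}^\top$ and $e^{-St}$ is bounded, $U_i^\top U_i\succeq\alpha I$ for some $\alpha>0$ independent of $i$. Therefore

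$$
\|U_{i,K}\operatorname{vec}(\Gamma^\top)\|^2=\sum_{t\in T_i^h}\|\Upsilon_K\Gamma\omega(t)\|^2\ge\alpha\|\operatorname{vec}(\Upsilon_K\Gamma)\|^2,
$$

so the linear maps $O_{i,K}\mapsto\widetilde\Gamma_{i,N}$ are uniformly bounded. By (7), written for the window $T_i^h$, they send the steady-state samples to $\widetilde\Gamma_N$. The error is the image of the transient, and so it decays exponentially.

### C. Illustration of the Role of the Sample Times

Take $\dot x=-x+u$, $y=x$, $x(0)=3/2$, $\omega(t)=[\cos t\ \ \sin t]^\top$, and $u=\cos t$. Let $K=N=1$, $\varphi_1=1$, and $h=2$. Then

$$
y(t)=\widetilde\Gamma_N\omega(t)+e^{-t},\qquad \widetilde\Gamma_N=[\,1/2\ \ 1/2\,].
$$

Whenever $U_i$ is invertible, the error $\Delta_i=\widetilde\Gamma_{i,N}-\widetilde\Gamma_N$ satisfies $\Delta_i\omega(t)=e^{-t}$ at $t=t_{i-1}$ and at $t=t_i$.

For the sequence (1) with $r_m=2\pi(m+1)$, $\tau_0=0$, and $\tau_1=\pi/2$, each $U_i$ is a permutation matrix. The entries of $\Delta_i$ are $e^{-t_{i-1}}$ and $e^{-t_i}$, which tend to zero.

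For $t_i=i\pi+e^{-i^2}$, the matrices $U_i$ are still bounded and invertible. However, $\|\omega(t_{i-1})+\omega(t_i)\|\le e^{-(i-1)^2}$, so adding the two equations for $\Delta_i$ gives

$$
\|\Delta_i\|\ge e^{(i-1)^2-t_{i-1}}\to\infty .
$$

This does not contradict [1, Theorem 8], which asserts only that a good sequence exists. It shows that selecting windows of full rank is not enough to produce one.

## IV. Data-Driven Moment Matching for Nonlinear Parametric Systems

Lemma 1 does not use linearity of the dynamics. We recall the nonlinear setting in Section IV-A and apply the lemma in Section IV-B.

### A. The Nonlinear Parametric Moment and Its Estimate

Consider the interconnection

$$
\dot\omega=s(\omega),\qquad u=l(\omega),\qquad \dot x=f(x,u,p),\qquad y=g(x,p),
$$

where all mappings are smooth and $s(0)=0$, $l(0)=0$, $f(0,0,p)=0$, and $g(0,p)=0$.

**Assumption 3.** For each $p$, the origin of $\dot x=f(x,0,p)$ is locally exponentially stable, or equivalently the Jacobian there is Hurwitz. The generator is neutrally stable, *i.e.*, its origin is Lyapunov stable and all nearby points are Poisson stable.

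This is part of [1, Assumption 10]. For small $\omega(0)$, Poisson stability provides times $r_m\to\infty$ with $\omega(r_m)\to\omega(0)$. By continuous dependence on the initial condition, $\omega$ is recurrent.

The nonlinear moment is defined through the following consequence of the centre manifold theorem [6, Section 8.1]. Under Assumption 3, for each $p$ there is a $C^1$ mapping $\pi(\cdot,p)$, defined near the origin, such that

$$
\frac{\partial\pi}{\partial\omega}(\omega,p)\,s(\omega)=f(\pi(\omega,p),l(\omega),p),\qquad \pi(0,p)=0 .
$$

The *parametric moment* is $\kappa(\omega,p)=g(\pi(\omega,p),p)$. For sufficiently small $x(0,p)$ and $\omega(0)$, it has the classical steady-state property

$$
y(t,p)-\kappa(\omega(t),p)\to0. \tag{8}
$$

For completeness, we recall why. Let $P\succ0$ be a strict Lyapunov matrix for the Jacobian at the origin. Integrating $\partial f/\partial x$ along a segment gives $c>0$ such that

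$$
(x-\bar x)^\top P\bigl(f(x,u,p)-f(\bar x,u,p)\bigr)\le-c\,(x-\bar x)^\top P(x-\bar x)
$$

for all small $x$, $\bar x$, and $u$. The solution $\bar x=\pi(\omega(t),p)$ and the input $u$ stay small because the generator is stable. An initially small difference $x-\bar x$ therefore stays small and decays exponentially, which gives (8).

Fix $p_1,\dots,p_K$ and a neighbourhood $\mathcal N$ of the origin on which all the $\pi(\cdot,p_k)$ are defined. Let $H_N=[\,\eta_1\ \cdots\ \eta_N\,]$ be a row of continuous basis functions on $\mathcal N\times\mathcal P$. For a set $T$ of $h$ times, let $R(T)$ have rows $H_N(\omega(t),p_k)$, with $t\in T$ and $k=1,\dots,K$. Put $R_{i,K}=R(T_i^h)$, and let $M_{i,K}$ list the corresponding samples $y(t,p_k)$. The estimator of [1] is

$$
\widetilde\Theta_{i,N}=(R_{i,K}^\top R_{i,K})^{-1}R_{i,K}^\top M_{i,K}. \tag{9}
$$

Its target is the weight vector of the least-squares projection of $\kappa$ onto the basis. The proof of [1, Theorem 11] specifies this projection as the fit to the transient-free samples, namely

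$$
\widetilde\Theta_N(T)=\operatorname*{arg\,min}_{\Theta\in\mathbb R^N}\sum_{t\in T}\sum_{k=1}^K\bigl(\kappa(\omega(t),p_k)-H_N(\omega(t),p_k)\Theta\bigr)^2. \tag{10}
$$

If $\kappa$ is not in the span of the basis, this vector may depend on $T$. The target can then be read as the fit on a fixed window or as the fit on the current window. The next theorem covers both readings.

### B. Convergence of the Estimate

**Theorem 3** ([1, Theorem 11]). Let Assumption 3 hold, and let $\omega(0)$ and the $x(0,p_k)$ be sufficiently small. Let $T$ be any set of $h$ non-negative times for which $R(T)$ has full column rank. Then there is a sampling sequence along which (9) is well defined and

$$
\lim_{i\to\infty}\widetilde\Theta_{i,N}=\lim_{i\to\infty}\widetilde\Theta_N(T_i^h)=\widetilde\Theta_N(T).
$$

*Proof.* Let $\mathbf y(t)$, $\mathbf k(\omega)$, and $\mathbf H(\omega)$ have $k$-th rows $y(t,p_k)$, $\kappa(\omega,p_k)$, and $H_N(\omega,p_k)$. The signal $\omega$ stays in $\mathcal N$ and is recurrent, the transient vanishes by (8), and the minimiser in (10) is unique by the rank hypothesis. Lemma 1 gives $\widetilde\Theta_{i,N}\to\widetilde\Theta_N(T)$. The times (1) do not depend on $\mathbf y$, so replacing $\mathbf y$ with $\mathbf k\circ\omega$ gives the other limit along the same sequence. ∎

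**Remark 2.** Theorems 2 and 3 do not use observability of the generator, boundedness of the basis functions, or an exact expansion of the moment in the basis. Theorem 3 also does not use minimality, analyticity of the solutions of the generator, or the excitation rank condition. Its rank hypothesis is already a hypothesis of [1, Theorem 11].

## V. Stability- and Dissipativity-Preserving Models

We return to system (2) and consider the reduced-order model

$$
\dot\xi=(S-GL)\xi+Gu,\qquad \psi=C\Pi\xi,\qquad G=(\Pi^\top\mathcal X\Pi)^{-1}\Pi^\top\mathcal XB, \tag{11}
$$

where $\mathcal X(p)\succ0$ and the dependence on $p$ is suppressed. Let $w(u,y)=\mathcal Qy^2+2\mathcal Suy+\mathcal Ru^2$, with coefficients that may depend on $p$. The model is *$(\mathcal Q,\mathcal S,\mathcal R)$-dissipative* if there is a function $V(\xi)\ge0$ whose increase along any trajectory is at most $\int w(u,\psi)\,dt$.

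Projection in the $\mathcal X$-inner product is a known way to preserve such properties, see [7] and [8, Theorem 1]. The residual $B-\Pi G$ used below is familiar from Krylov methods [9]. The full rank of $\Pi$ is a result of de Souza and Bhattacharyya [10] (see also [11]), and we prove the case that is needed.

**Assumption 4.** The pair $(S,L)$ is observable and $\nu\le n$. For every $p$, the pair $(A,B)$ is controllable and $\sigma(A)\cap\sigma(S)=\emptyset$.

**Theorem 4** ([1, Theorem 3]). Under Assumption 4, model (11) is well defined and has the following properties at each $p\in\mathcal P$.

1. If $A^\top\mathcal X+\mathcal XA\prec0$, it is asymptotically stable.
2. If $2x^\top\mathcal X(Ax+Bu)\le w(u,Cx)$ for all $x$ and $u$, it is $(\mathcal Q,\mathcal S,\mathcal R)$-dissipative.
3. If $\sigma(S-GL)\cap\sigma(S)=\emptyset$, its moment at $(S,L)$ is $C\Pi$.

The hypothesis in item 2 is the matrix inequality assumed in [1], written as a quadratic form.

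*Proof.* Suppose that some $v\in\ker\Pi$ has $Lv=1$. Then (3) gives $B=\Pi Sv$ and $A\Pi=\Pi(S-SvL)$. The range of $\Pi$ thus contains $B$ and is $A$-invariant. By controllability, $\operatorname{rank}\Pi=n\ge\nu$, which contradicts $\ker\Pi\ne\{0\}$. Hence $L$ vanishes on $\ker\Pi$. By (3) this kernel is then $S$-invariant, so it is trivial by observability. In particular, $G$ is well defined.

Put $z=\Pi\xi$. By (3) and (11),

$$
\dot z=Az+Bu+(\Pi G-B)(u-L\xi),\qquad \Pi^\top\mathcal X(\Pi G-B)=0 .
$$

The function $V=z^\top\mathcal Xz$, which is positive definite in $\xi$, therefore satisfies

$$
\dot V=2z^\top\mathcal X(Az+Bu).
$$

Setting $u=0$ proves item 1. Since $\psi=Cz$, integration proves item 2. Finally, the Sylvester equation of the model, $(S-GL)Z+GL=ZS$, is solved by $Z=I$. This solution is unique when the spectra are disjoint, which proves item 3. ∎

## VI. Conclusion

The linear and nonlinear convergence theorems of [1] have been derived from a single observation: when one window is repeated at the return times of the signal generator, the least-squares cost converges to a steady-state cost. In the linear case, Pythagoras' theorem shows that the minimiser of this cost is the model-based weight matrix. Orthogonality of a least-squares residual has also given a brief proof that model (11) inherits the Lyapunov and dissipation inequalities of the original system.

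## References

[1] H. Zhang, J. Mao, M. F. Shakib, and G. Scarciotti, "Data-driven model reduction by moment matching for linear and nonlinear parametric systems," arXiv:2506.10866, 2025.

[2] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 10, pp. 2321–2336, 2010.

[3] G. Scarciotti and A. Astolfi, "Data-driven model reduction by moment matching for linear and nonlinear systems," *Automatica*, vol. 79, pp. 340–351, 2017.

[4] A. Padoan, G. Scarciotti, and A. Astolfi, "A geometric characterization of the persistence of excitation condition for the solutions of autonomous systems," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5666–5677, 2017.

[5] J. Mao and G. Scarciotti, "Data-driven model reduction by two-sided moment matching," arXiv:2212.08589.

[6] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.

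[7] T. C. Ionescu and A. Astolfi, "Families of moment matching based, structure preserving approximations for linear port Hamiltonian systems," arXiv:1304.5228, 2013.

[8] X. Cheng, "An optimal projection framework for structure-preserving model reduction of linear systems," arXiv:2302.08627.

[9] T. Wolf, "$\mathcal H_2$ pseudo-optimal model order reduction," doctoral dissertation, Technische Universität München, 2014.

[10] E. de Souza and S. P. Bhattacharyya, "Controllability, observability and the solution of $AX-XB=C$," *Linear Algebra Appl.*, vol. 39, pp. 167–188, 1981.

[11] J. Z. Hearon, "Nonsingular solutions of $TA-BT=C$," *Linear Algebra Appl.*, vol. 16, pp. 57–63, 1977.
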